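\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand\maT{\mathcal{T}}
\newcommand\maE{\mathbb{E}}
\newcommand\Var{\operatorname{Var}}
\newcommand\RSS{\mathrm{RSS}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Price of Truncation in Linear Model Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
PILOT is a regression tree that fits univariate piecewise linear models to residuals. After each fit it truncates its running prediction to $[-cB,cB]$, where $[-B,B]$ is the range of the centered responses and originally $c=3$. It has been claimed to be consistent for all additive models of bounded variation. We show that it is not, and determine how much of the claim can be saved. For every $c\geqslant1$ we construct noiseless linear models with finitely many discrete predictors on which PILOT leaves a positive fraction of the variance unexplained as the sample size and the depth limit tend to infinity. This fraction can be made to exceed any number below $(c+1)/(3c-1)$. That constant is $1/2$ for $c=3$, is always above $1/3$, and equals $1$ at the level $c=1$ used in the RaFFLE forest. Conversely, for $c>1$, a fixed additive model with bounded responses, and the depths allowed in the original claim, the limiting fraction is at most $(c+1)/(3c-1)$. The converse assumes that broken lines are only tried at splits where discontinuous two-piece fits are also tried; without this we obtain $(c+1)/(2c)$. For additive functions, inconsistency already occurs with two independent discrete predictors.
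\end{abstract}

\noindent{\it Keywords:} Additive model, Consistency, Lower bounds, Regression trees.

\section{Introduction}

Regression trees such as CART \citep{cart} predict by a constant in each leaf, so they spend many splits on following a simple trend. Linear model trees \citep{fried,M5} avoid this by fitting lines instead. A fitted line can however take extreme values at atypical cases, and a common safeguard is to truncate it \citep{loh}. This paper is about what that safeguard can cost when it is applied during training.

The PILOT algorithm of \citet{pilot} selects a univariate fit in each node by the BIC, adds it to the running prediction, truncates the sum at three times the range of the response, and hands the residuals to the next step. Their Theorem 2 states that PILOT is consistent for every additive regression function of bounded variation, whatever the distribution of the predictors. Their Theorem 5 bounds the excess training error at depth $K$ by $\mathcal O(1/K)$ plus a vanishing term. (Statement numbers refer to the arXiv version.) Both results are modeled on those of \citet{KT} for CART.

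The RaFFLE forest \citep{raffle} averages randomized PILOT trees. Its authors quote a truncation factor of $1.5$ for the single tree, lower it to $1$ in the forest, and state a consistency theorem of the same scope.

The negative results that we know of are of other kinds. Greedy trees can miss interactions, as in the checkerboard model; see \citet{TKB} for a general treatment. For trees with linear leaves, \citet{clari} separate greedy splitting from splitting with lookahead at a given depth. For additive functions, \citet{TAY} show that trees with constant leaves converge slowly. Matching pursuit, which like PILOT never refits its earlier terms, can also be slow \citep{LT,KS}, but it does converge \citep{jones}. None of these results suggests a lasting error on additive data.

We find that truncation causes such an error, because a truncated sum of univariate functions contains interactions. The tree thus creates a checkerboard of its own, which it is then unable to see. Write $c$ for the truncation factor and put
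\[
\gamma(c):=\frac{c+1}{3c-1}\,.
\]
Our findings are:
\begin{itemize}
\item \textbf{Lower bound}: On noiseless linear models with discrete predictors, the limiting risk can exceed any fraction of the variance below $\gamma(c)$. For $c=3$, $1.5$ and $1$ this constant is $1/2$, $5/7$ and $1$.
\item \textbf{Upper bound}: For $c>1$, a fixed additive model with bounded responses and the usual depths, the limiting fraction is at most $\gamma(c)$. This needs a minor convention on the candidate fits (Condition 1 below).
\item \textbf{Forests}: The lower bound survives bootstrapping, averaging and feature sampling, as long as the number of sampled features grows with the dimension.
\item \textbf{A small example}: For additive functions, two independent predictors with twelve values each are enough for inconsistency.
\end{itemize}

Section \ref{sec:method} recalls the algorithm and locates the gap in the earlier argument. Section \ref{sec:theory} states the bounds and explains the ideas behind them, with the proofs in the Appendix. Section \ref{sec:two} works out the small example, and Section \ref{sec:concl} discusses the scope of the results.

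\section{Methodology}\label{sec:method}

We observe $n$ independent copies of $(X,Y)$, with $X\sim P$ on $[0,1]^p$ and $Y=f(X)+\epsilon$, where $\maE[\epsilon\,|\,X]=0$. We write $\|\cdot\|$ for the norm of $L^2(P)$ and $\Var f$ for the variance of $f(X)$. Empirical norms and inner products carry the subscript $n$, or the subscript $t$ when they average over a node with $t$ cases.

\subsection{The algorithm}

The responses are shifted so that their range is $[-B,B]$, and the running prediction starts at zero. In a node with $t$ cases, the following models are fitted to the residuals by least squares, for each predictor and each split point:
\begin{itemize}
\item \textsc{con}, a constant, with $v=1$;
\item \textsc{lin}, a line, with $v=2$;
\item \textsc{pcon}, a constant on each side of the split, with $v=5$;
\item \textsc{blin}, two lines that meet at the split, with $v=5$;
\item \textsc{plin}, an arbitrary line on each side of the split, with $v=7$.
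\end{itemize}
There is one split point for each gap between consecutive values of the predictor, and both sides must contain at least $n_{\text{leaf}}$ cases. The models \textsc{lin} and \textsc{blin} need five distinct values of the predictor in the node, and \textsc{plin} needs five on each side. The choices that meet these requirements are called \emph{candidates}.

The candidate with the smallest $t\log(\RSS/t)+v\log t$ is added to the running prediction, which is then passed through
\[
[x]:=\max(-cB,\min(x,cB)).
\]
The new residuals are computed from this truncated value, as in Algorithm 3 of \citet{pilot}. The model \textsc{con} closes the node, \textsc{lin} leaves it open, and the other three split it. A node is also closed if it has fewer than $n_{\text{fit}}$ cases or lies below $K_n$ splits. The numbers $c\geqslant1$, $n_{\text{leaf}}$ and $n_{\text{fit}}$ are fixed. Since a series of \textsc{lin} fits need not end by itself, we allow it to be cut off at any time after $K_n$ fits.

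A new case is sent through the same fits and truncations, except that each predictor is first moved into its training range in the node. The resulting function is denoted by $\hat f$.

Our sharp upper bound uses the following convention.
\begin{itemize}
\item \textbf{Condition 1:} Whenever \textsc{blin} is a candidate at a split point, so is \textsc{plin}.
\end{itemize}
This is automatic if the predictors have no ties and $n_{\text{leaf}}$ has its default value 5. It holds for all data if \textsc{blin} is given the same requirement on distinct values as \textsc{plin}, or is switched off as in RaFFLE. Our lower bounds hold for the original algorithm and for both of these variants.

\subsection{The amount removed by truncation}

We grow the tree in \emph{rounds}, in each of which every open node makes one selection. The constants of the \textsc{con} fits are held back and added in a final round. We insert empty rounds if needed, so that the final round comes after round $K_n$. None of this changes $\hat f$.

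Let $\maT_k$ be the partition after round $k$, and let $h_k$ collect the fits of that round, with $h_k=0$ on nodes that receive none. On the training data, put $\hat f_0=0$ and
\[
\hat f_k=[\hat f_{k-1}+h_k],\qquad z_k=\hat f_{k-1}+h_k-\hat f_k,\qquad r_k=Y-\hat f_k .
\]
The average amount removed by truncation is
\[
U:=\frac1n\sum_{i=1}^n\sum_k|z_k(X_i)| .
\]

\begin{proposition}\label{prop:energy}
Let $n\geqslant n_{\text{fit}}$ and $K_n\geqslant1$. At every training case,
\begin{equation}\label{eq:sign}
|r_k|\leqslant(c+1)B\qquad\text{and}\qquad r_kz_k\leqslant-(c-1)B|z_k| .
\end{equation}
Moreover $\sum_k\|h_k\|_n^2\leqslant B^2$ and
\begin{equation}\label{eq:energy}
\|Y-\hat f\|_n^2+2(c-1)BU\leqslant\|Y-\overline Y\|_n^2 .
\end{equation}
\end{proposition}

\begin{proof}
We have $|Y|\leqslant B$ and $|\hat f_k|\leqslant cB$, with $\hat f_k=cB\operatorname{sign}z_k$ wherever $z_k\ne0$. This gives \eqref{eq:sign}. Since $h_k$ is an orthogonal projection of $r_{k-1}$,
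\[
\|r_{k-1}\|_n^2-\|h_k\|_n^2=\|r_k-z_k\|_n^2\geqslant\|r_k\|_n^2+\frac{2(c-1)B}{n}\sum_i|z_k(X_i)| .
\]
Now sum over $k$. For \eqref{eq:energy}, note that the left side is at most $\|Y-\overline Y\|_n^2$ at the first fit, because every model has an intercept.
\end{proof}

The running prediction can be written as
\begin{equation}\label{eq:decomp}
\hat f_k=H_k-u_k,\qquad H_k:=\sum_{l\leqslant k}h_l,\qquad u_k:=\sum_{l\leqslant k}z_l .
\end{equation}
On each node $H_k$ is affine but need not lie in $[-cB,cB]$, whereas $\hat f_k$ lies in that interval but need not be additive. The proof in Appendix B.1 of \citet{pilot} uses both properties for one and the same function. Our results measure the effect of the missing term $u_k$.

\section{Theoretical results}\label{sec:theory}

\subsection{A lower bound on linear models}

\begin{theorem}\label{thm:lower}
Let $c\geqslant1$ and $\eta>0$. There are a dimension $p$, a finitely supported distribution $P$ on $[0,1]^p$ and an affine function $f$ with $\Var f>0$, none of them depending on $n$, such that for $Y=f(X)$ and every sequence $K_n\to\infty$,
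\[
\liminf_{n\to\infty}\maE\|f-\hat f\|^2\geqslant(\gamma(c)-\eta)\Var f .
\]
The same bound holds for the training error $\maE\|Y-\hat f\|_n^2$.
\end{theorem}

These data satisfy the hypotheses of Theorems 2 and 5 of \citet{pilot}, so both statements are false as they stand. The choice $K_n=n$, which removes the depth limit, is included: the BIC closes the badly fitted node by itself.

The proof first prescribes a sequence of updates and then builds data on which PILOT selects them. This order of construction is familiar from the lower bounds for matching pursuit \citep{LT,KS}. The difference is that our run must come to a complete halt while its error is still large.

Choose units such that $cB=1$. A \emph{script} consists of a finite set $\Omega$ with positive weights $\mu$, a response $y:\Omega\to[-B,B]$ and moves $g_1,\dots,g_M:\Omega\to\mathbb R$, all with rational values. The weights need not sum to one, and $\langle\cdot,\cdot\rangle_\mu$ is the weighted inner product. The path of the script is given by $F^0=0$ and
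\[
F^{i-1+s}=[F^{i-1}+sg_i]\qquad\text{for }0\leqslant s\leqslant1 .
\]
Its \emph{cost} measures how far each move is from being orthogonal to the current and later residuals:
\begin{equation}\label{eq:cost}
\text{cost}:=\sum_{i=1}^M\ \max_{i-1\leqslant s\leqslant M}\big|\langle y-F^s,g_i\rangle_\mu\big| .
\end{equation}
The next result says that PILOT can be made to follow a script, by adding variance in proportion to the cost.

\begin{proposition}\label{prop:sim}
Consider a script with final residual $\rho=y-F^M$, and put $m=-\langle\rho,y\rangle_\mu$. Suppose that $\text{\rm cost}<\Delta<m/2$. Then there are a finitely supported $P$ and an affine $f$ with $\Var f>0$ such that, for $Y=f(X)$ and every $K_n\to\infty$,
\[
\liminf_{n\to\infty}\frac{\maE\|f-\hat f\|^2}{\Var f}\geqslant\frac{\|\rho\|_\mu^2+m-2\Delta}{\|y\|_\mu^2+m+33\Delta}\,,
\]
and likewise for the training error.
\end{proposition}

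The script behind Theorem \ref{thm:lower} has heavy and light points. The light points are pushed against the upper truncation level many times, so that they collect a large value of $u_k$. One after another they are then dropped to the lower level. The heavy points creep upward, and stop at the same times. When these times are geometrically distributed, the two kinds of points cancel in \eqref{eq:cost} throughout the run.

The construction carries over to forests. By a \emph{RaFFLE forest} we mean the average of any number of trees as in Section \ref{sec:method}, with the changes made by \citet{raffle}. Each tree uses a bootstrap sample and $c=1$, the model \textsc{blin} is dropped, $v$ is replaced by $1+\alpha(v-1)$, and each selection only sees $q$ randomly drawn predictors.

\begin{corollary}\label{cor:forest}
Fix $\alpha\in(0,1]$ and a rule $q=q(p)\leqslant p$ with $q(p)\to\infty$ as $p\to\infty$. For every $\eta>0$ there is a fixed noiseless linear model with finite support and $\Var f>0$ on which the risk of the RaFFLE forest has limit inferior at least $(1-\eta)\Var f$, for every $K_n\to\infty$.
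\end{corollary}

So in the worst case the forest gains next to nothing over the sample mean, contrary to Theorem 2 of \citet{raffle}.

\subsection{The matching upper bound}

\begin{theorem}\label{thm:upper}
Let $c>1$ and fix $p$ and the distribution of $(X,Y)$. Suppose that $Y$ is bounded and that $f(x)=\sum_jf_j(x^{(j)})$, where each $f_j$ has bounded variation. Let $K_n\to\infty$ and $2^{K_n}\log(n)/n\to0$. Under Condition 1,
\begin{equation}\label{eq:upper}
\|f-\hat f\|^2\leqslant\min\big\{(c+1)BU,\ \Var f-2(c-1)BU\big\}+o_P(1),
\end{equation}
and therefore
\[
\limsup_{n\to\infty}\maE\|f-\hat f\|^2\leqslant\gamma(c)\Var f .
\]
Without Condition 1, the same holds with $2(c+1)BU$ in place of $(c+1)BU$, and with $(c+1)/(2c)$ in place of $\gamma(c)$.
\end{theorem}

The two terms in \eqref{eq:upper} explain the constant. Each unit removed by truncation can leave an error of at most $(c+1)B$ behind. But by \eqref{eq:energy} it also lowers the squared error by at least $2(c-1)B$ at the moment it is removed. The worst case is where the two bounds meet.

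For $c>1$ and either variant that enforces Condition 1, Theorems \ref{thm:lower} and \ref{thm:upper} together give
\[
\sup\ \limsup_{n\to\infty}\frac{\maE\|f-\hat f\|^2}{\Var f}=\frac{c+1}{3c-1}\,,
\]
where the supremum is over the models of Theorem \ref{thm:upper} with $\Var f>0$. For the original algorithm with $c=3$ and arbitrary ties, they place this supremum between $1/2$ and $2/3$.

Theorem \ref{thm:upper} also shows that, in its setting, PILOT is consistent whenever $U\to0$ in probability. The statistic $U$ can be recorded during training at no extra order of cost.

\section{An example with two independent predictors}\label{sec:two}

Theorem \ref{thm:lower} uses many dependent predictors. Inconsistency as such needs neither feature.

\begin{proposition}\label{prop:two}
For every $c\geqslant1$ there are i.i.d.\ predictors $X^{(1)},X^{(2)}$ with twelve values and a function $g$ such that, for $Y=f(X)=g(X^{(1)})+g(X^{(2)})$ and every $K_n\to\infty$, we have $\liminf_n\maE\|f-\hat f\|^2>0$.
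\end{proposition}

\begin{proof}
Rescaling a predictor does not affect PILOT, so we need not work in $[0,1]$. Let $\eta$ be small, and put $\ell(x)=(x-3)/8$ and $b=3+4(c+\eta)$, so that $2\ell(b)=c+\eta$. Let $S=\{b-1,b\}$ and $R=\{1,\dots,5\}\cup S$. Each predictor gives mass $(1-\eta)/10$ to each of $\pm1,\dots,\pm5$, and mass $\eta/2$ to each point of $S$. Put
\[
g(x)=\frac{x+3}{4}\ \text{ for }x<0,\qquad g(b-1)=0,\qquad g(b)=\frac18-\frac\eta2 .
\]
On $\{1,\dots,5\}$ let $g$ be the unique affine function for which $\ell$ is the least squares line of $g$ on $R$. By the normal equations, $e:=g-\ell$ is $\mathcal O(\eta)$ on these five points. Hence on $R$,
\[
e=-\kappa\one_S+\mathcal O(\eta)\quad\text{with }\kappa=\frac c2-\frac18,\qquad\text{and}\qquad e(b)-e(b-1)=-\frac\eta2 .
\]
The range of $Y$ is $[-1,1]$, so $B=1$. By Lemma \ref{lem:pop} in the Appendix it suffices to follow the fits that are best under $P$. In Steps 1 and 3 the two predictors tie, and by symmetry we may assume that the first is chosen.

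\emph{Step 1.} The \textsc{plin} fit that separates the negative from the positive values approximates $g$ with squared error $\mathcal O(\eta)$. The lines $(x+3)/4$ and $\ell$ meet only at $-9$, so the error of every other candidate stays away from zero as $\eta\to0$. Hence this fit is chosen. On $\{x^{(1)}\in R\}$ it equals $\ell(x^{(1)})+\maE g$, which is not truncated since $\maE g=\mathcal O(\eta)$.

\emph{Step 2.} In that node the first predictor can only gain $\mathcal O(\eta)$, so the same \textsc{plin} fit is made on the second. On $R\times R$ the two fits add up to $\ell(x^{(1)})+\ell(x^{(2)})$. This sum leaves $[-c,c]$ only at $(b,b)$, so the residual is
\begin{equation}\label{eq:res}
e(x^{(1)})+e(x^{(2)})+\eta\,\one\{x=(b,b)\}.
\end{equation}

\emph{Step 3.} Given either predictor, the conditional mean of \eqref{eq:res} is $-\kappa\one_S+\mathcal O(\eta)$. The \textsc{pcon} fit that isolates $S$ approximates this with squared error $\mathcal O(\eta^2)$. A candidate that does as well would converge to $-\kappa\one_S$ at all seven points as $\eta\to0$. This excludes \textsc{con} and the other \textsc{pcon} fits. It also excludes \textsc{lin} and \textsc{blin}, because the limit is neither convex nor concave. With seven values, \textsc{plin} is not a candidate. So we reach the node $S\times R$.

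\emph{Step 4.} Here the first predictor can gain $\mathcal O(\eta^2)$. The conditional mean given the second is again $-\kappa\one_S+\mathcal O(\eta)$, which offers a gain of order $\eta$. As in Step 3, \textsc{pcon} isolates $S\times S$.

After Step 2 the predictions on $S\times R$ lie in $[0,c]$. Along our path, Steps 3 and 4 each lower them by $\kappa+\mathcal O(\eta)\in(0,c/2)$, so there is no further truncation. The residual on $S\times S$ is therefore \eqref{eq:res} minus its mean, that is,
\[
\eta\,\big(\one\{x^{(1)}=b\}-\tfrac12\big)\big(\one\{x^{(2)}=b\}-\tfrac12\big).
\]
Both of its conditional means vanish, so \textsc{con} is selected. This leaf contributes $\eta^4/16$ to the limiting risk.
\end{proof}

\section{Conclusion}\label{sec:concl}

Truncating the running prediction during training takes PILOT outside the class of additive fits, and its univariate selection rule cannot always bring it back. No fixed truncation factor avoids this. Under Condition 1 and for $c>1$, the worst limiting loss over fixed additive models is exactly the fraction $(c+1)/(3c-1)$ of the variance of the signal.

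These are worst case statements. Our examples are discrete and exactly balanced, and the variance of their response is small compared to $B^2$. They do not question the empirical performance of PILOT, and they do not address its fast rate under the eigenvalue conditions of \citet{pilot}. Theorem \ref{thm:upper} suggests reporting $U$ as a check on whether truncation mattered for a given data set.

We have not settled whether the failure can occur for predictors with a positive density, nor whether Condition 1 can be removed from the sharp upper bound.

\appendix
\begin{center}{\bf APPENDIX}\end{center}

\section{Preliminary results}

When $P$ has finite support, the run of PILOT on a large sample can be read off from $P$. In the next lemma, candidates and least squares fits ``under $P$'' refer to the support points with their probabilities as weights, without the requirements on the number of cases.

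\begin{lemma}\label{lem:pop}
Let $P$ have finite support and let $Y=f(X)$. Suppose that PILOT makes a selection in a given node $T$, and that its residuals at the support points in $T$ are $r+\mathcal O_P(n^{-1/2})$. Here $r$ is a fixed function which on $T$ is not a function of a single predictor. Then, outside an event of vanishing probability:
\begin{itemize}
\item[(a)] the selected candidate minimizes the squared error for $r$ under $P$;
\item[(b)] if $\maE[r\,|\,X^{(j)},X\in T]=0$ for all $j$, then \textsc{con} is selected.
\end{itemize}
The updated residuals are within $\mathcal O_P(n^{-1/2})$ of those obtained by making the selected fit under $P$ and truncating.
\end{lemma}

\begin{proof}
With probability tending to one, every support point occurs at least $\max(n_{\text{fit}},n_{\text{leaf}})$ times. Then the centering, $B$ and the finite list of candidates are those under $P$, and predicting a support point reproduces its training value.

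The frequencies of the support points are within $\mathcal O_P(n^{-1/2})$ of their probabilities. A least squares fit is smooth in the weights and linear in the response, and $[\cdot]$ is Lipschitz. This proves the last claim. It also shows that each BIC value divided by $t$ converges to the logarithm of the squared error under $P$. That error is positive by the assumption on $r$, and (a) follows.

In case (b) every fit is $\mathcal O_P(n^{-1/2})$. So the values of $\RSS$, and hence those of $t\log(\RSS/t)$, differ by $\mathcal O_P(1)$. The extra penalty of any model other than \textsc{con} tends to infinity.
\end{proof}

By induction, the lemma applies along any path with a fixed number of fits.

\section{Proof of the lower bound}

Throughout this section $cB=1$.

\subsection{Reduction to moves with three values}

\begin{lemma}\label{lem:ternary}
Consider a script with $\text{\rm cost}<\Delta$. After dividing each point of $\Omega$ into finitely many copies of equal weight, there are rationals $0<a\leqslant B/4$ and $\delta>0$ and functions $\xi_1,\dots,\xi_N:\Omega\to\{-1,0,1\}$ with the following properties. We have $\xi_N=0$ and $N\delta\leqslant\Delta$. The sequence $F_0=0$, $F_k=[F_{k-1}+a\xi_k]$ ends at $F_N=F^M$. Finally,
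\begin{equation}\label{eq:ternary}
\|a\xi_k\|_\mu^2\leqslant\delta\qquad\text{and}\qquad|\langle y-F_l,a\xi_k\rangle_\mu|\leqslant\delta\quad\text{for }k-1\leqslant l\leqslant N .
\end{equation}
\end{lemma}

\begin{proof}
Choose rationals $\Delta_i$, each strictly larger than the $i$-th term of \eqref{eq:cost}, with $\sum_i\Delta_i<\Delta$. Choose an integer $R$ such that $\pi_i:=|g_i|/(R\Delta_i)\leqslant1$ for all $i$, and a common denominator $Q$ of all values of the $\pi_i$. Divide each $\omega$ into copies $(\omega,j)$ with $0\leqslant j<Q$. Let $\delta$ be a small rational such that every $n_i:=\Delta_i/\delta$ is a multiple of $Q$, and put $a=R\delta$.

Replace move $i$ by $n_i$ consecutive steps. For such a step $k$, put
\[
\xi_k(\omega,j)=\operatorname{sign}(g_i(\omega))\,\one\{(j+k)\bmod Q<Q\pi_i(\omega)\}.
\]
Append one zero step at the end. Then $N\delta=\sum_i\Delta_i+\delta\leqslant\Delta$ for small $\delta$.

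At each copy, the increments $a\xi_k$ of move $i$ add up to $g_i$, and their partial sums are within $Qa$ of the corresponding multiples of $g_i$. They all have the same sign, so truncating after each of them is the same as truncating once. Hence $F_N=F^M$. Also, if step $k$ belongs to move $i$ and $l\geqslant k-1$, then $F_l$ is uniformly within $Qa$ of some $F^s$ with $s\geqslant i-1$.

The average of $a\xi_k$ over the copies of a point is $\delta g_i/\Delta_i$. Writing $G_i=\langle1,|g_i|\rangle_\mu$, we get
\[
\|a\xi_k\|_\mu^2=\frac{a\delta G_i}{\Delta_i}\,,\qquad
|\langle y-F_l,a\xi_k\rangle_\mu|\leqslant\frac{\delta}{\Delta_i}\big(|\langle y-F^s,g_i\rangle_\mu|+QaG_i\big).
\]
Both are at most $\delta$ once $\delta$, and with it $a$, is small enough.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sim}}

\begin{proof}
Apply Lemma \ref{lem:ternary} and put
\[
e_k=\langle y-F_{k-1}-a\xi_k,a\xi_k\rangle_\mu,\qquad e_k'=\langle\rho,a\xi_k\rangle_\mu,\qquad m'=m+\sum_{k=1}^Ne_k'\Big(1-\frac{e_k'}{\delta}\Big).
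\]
Then $|e_k|\leqslant2\delta$, $|e_k'|\leqslant\delta$ and $e_N=e_N'=0$. Also $|m'-m|\leqslant2\Delta$, so $m'>0$.

\medskip\noindent\emph{The distribution.} We define a finite measure $\nu$ and let $P$ be its normalization. It consists of the groups below, where $1\leqslant k\leqslant N$ and $\Lambda$ is large. Each group is divided equally between the signs $s=1$ and $s=-1$. The predictors $X^{(1)},\dots,X^{(N)}$ are zero unless listed, and entries for $X^{(N+1)}$ are ignored.
\begin{center}
\begin{tabular}{llll}
\hline
Group & Mass & $Y$ & Predictors\\
\hline
$\omega\in\Omega$ & $\mu(\omega)$ & $s\,y(\omega)$ & $X^{(j)}=s\,\xi_j(\omega)$ for all $j$\\
$\mathsf A_k$ & $\delta/a^2$ & $sa\,(1+(e_k'-e_k)/\delta)$ & $X^{(k)}=s$, \ $X^{(k+1)}=5$\\
$\mathsf B_k$ & $\delta/a^2$ & $sa\,(1-e_k'/\delta)$ & $X^{(k)}=s$\\
$\mathsf C_{k,i}$, $i=1,2$ & $8\delta/B^2$ & $s\,iB/2$ & $X^{(k)}=5+si$\\
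$\mathsf D_k$ & $\Lambda$ & $0$ & $X^{(k)}=5$, \ $X^{(k+1)}=s$\\
$\mathsf E_k$ & $\delta/(4a^2)$ & $2sa$ & $X^{(k)}=2s$\\
$\mathsf O$ & $m'/a^2$ & $sa$ & \\
\hline
\end{tabular}
\end{center}
The group $\mathsf A_k$ fixes the slope of fit $k$, and $\mathsf B_k$ makes $X^{(k)}$ useless at the end. The group $\mathsf C_k=\mathsf C_{k,1}\cup\mathsf C_{k,2}$ makes fit $k$ attractive, $\mathsf D_k$ hides the next predictor until its turn, and $\mathsf E_k$ supplies distinct values. The range of $Y$ is exactly $[-B,B]$.

We add further predictors to make the model linear. Let $Z_k=Y\one_{\mathsf C_k}$. Outside the groups $\mathsf C_k$ the values of $Y$ are rational, so they lie in $\lambda\mathbb Z$ for some $\lambda>0$. Let $J$ be large. For a case outside these groups, draw a uniformly random subset of $\{1,\dots,J\}$ of size $|Y|/\lambda$, and put $V_l=\operatorname{sign}Y$ for $l$ in that subset. In all other situations put $V_l=0$. Then
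\[
Y=\sum_{k=1}^NZ_k+\lambda\sum_{l=1}^JV_l .
\]
Rescaling each predictor to $[0,1]$ does not affect PILOT, and $f$ remains affine.

\medskip\noindent\emph{The run.} Let $T_k$ be the set where $X^{(j)}\leqslant2$ for all $j<k$. Passing from $T_k$ to $T_{k+1}$ removes $\mathsf C_k$, $\mathsf D_k$ and, if $k>1$, $\mathsf A_{k-1}$. We claim that the unique best candidate in $T_k$ under $P$ is the \textsc{plin} fit on $X^{(k)}$ that splits between 2 and 3, and that it equals $aX^{(k)}$ on $T_{k+1}$.

Assume this for all earlier steps. The prediction in $T_k$ is then $sF_{k-1}$ on $\Omega$. It is $aX^{(j)}$ on those $\mathsf A_j,\mathsf B_j,\mathsf E_j$ with $j<k$ that remain, and zero elsewhere. So the residual $r$ is odd in $s$, and $|r|\leqslant2$.

A fit on a predictor $W$ lowers $\int_{T_k}r^2d\nu$ by at most
\[
G(W):=\int_{T_k}\maE[r\,|\,W,T_k]^2\,d\nu,
\]
with equality only if it reproduces the conditional mean. By symmetry in $s$, the conditional mean vanishes on the level $0$ of every predictor and on the level $5$ of every $X^{(j)}$. On the levels $\pm1$ of $W=X^{(j)}$ or $W=V_l$, it equals
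\begin{equation}\label{eq:level}
\pm\frac{1}{\nu(T_k\cap\{|W|=1\})}\int_{T_k\cap\{|W|=1\}}rW\,d\nu .
\end{equation}
We go through the predictors.
\begin{itemize}
\item \emph{The predictor $X^{(k)}$.} Its levels $\pm1$ consist of part of $\Omega$ and the groups $\mathsf A_k$ and $\mathsf B_k$. These contribute $e_k$, $e_k'-e_k$ and $-e_k'$ to $\int(r-aX^{(k)})\,aX^{(k)}d\nu$. The sum is zero, so \eqref{eq:level} is $\pm a$. The conditional mean is thus $ax$ for $x\in\{-2,\dots,2\}$ and $B(x-5)/2$ for $x\in\{3,\dots,7\}$, and all ten values occur. The first line is positive on $[2,3]$ and the second is negative there. So the stated \textsc{plin} fit is the only candidate that reproduces the conditional mean. Counting only $\mathsf A_k,\mathsf B_k,\mathsf E_k$ and $\mathsf C_k$ gives $G\geqslant\delta+\delta+\delta+10\delta=13\delta$.
\item \emph{The predictors $X^{(j)}$ with $j<k$.} The levels above 2 are gone, and $r=0$ on the levels $\pm2$. The integral of $r\,aX^{(j)}$ is $\langle y-F_{k-1},a\xi_j\rangle_\mu-e_j'$ for $j<k-1$, and the same with $e_j$ in place of $e_j'$ for $j=k-1$. By \eqref{eq:ternary} its absolute value is at most $3\delta$. The levels $\pm1$ have mass at least $\delta/a^2$, so $G\leqslant9\delta$.
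\item \emph{The predictors $X^{(j)}$ with $j>k$.} The groups $\mathsf C_j$ and $\mathsf E_j$ contribute $11\delta$. The levels $\pm1$ contain $\mathsf D_{j-1}$, where $r=0$, so they contribute $\mathcal O(1/\Lambda)$. For large $\Lambda$ we get $G<12\delta$.
\item \emph{The other predictors.} We have $G(Z_j)\leqslant10\delta$, and $G(V_l)\leqslant4\nu(V_l\ne0)<\delta$ for large $J$.
\end{itemize}
This proves the claim.

\medskip\noindent\emph{The halt.} The node $T=T_{N+1}$ consists of $\Omega$, $\mathsf O$, $\mathsf A_N$ and all $\mathsf B_k$ and $\mathsf E_k$. The residual is $s\rho$ on $\Omega$, $sa$ on $\mathsf O$, $-sae_k'/\delta$ on $\mathsf B_k$, and zero on the rest. Therefore
\[
\int_Tr\,aX^{(k)}d\nu=e_k'-e_k'=0
\]
and
\[
\lambda J\int_TrV_l\,d\nu=\int_TrY\,d\nu=-m+m'-\sum_ke_k'\Big(1-\frac{e_k'}\delta\Big)=0 .
\]
The $Z_k$ vanish on $T$. By \eqref{eq:level}, every conditional mean of $r$ in $T$ is zero.

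In none of these nodes is $r$ a function of a single predictor, since on $\mathsf O$ both signs occur together with the value zero of any given predictor. So Lemma \ref{lem:pop} applies. With probability tending to one, PILOT makes these $N$ splits and then closes $T$ with residuals $r+\mathcal O_P(n^{-1/2})$.

Finally, $\int_Tr^2d\nu\geqslant\|\rho\|_\mu^2+m'$. The response has mean zero, and $\mathsf A_k,\mathsf B_k,\mathsf C_k,\mathsf E_k$ contribute at most $(16+4+10+1)\delta$ to $\int Y^2d\nu$. Hence $\int Y^2d\nu\leqslant\|y\|_\mu^2+m'+31\Delta$. The result follows from $|m'-m|\leqslant2\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Fix a rational $\theta$ with $1/2<\theta<(c+1)/(2c)$. Let $L$ be a large integer, $\beta\in(0,B/L]$ a rational, and $\tau=1-1/L$. Define weights $w_1,\dots,w_{L^2}$ by
\[
\sum_{j\geqslant i}w_j=\tau^{i-1}\qquad\text{for }1\leqslant i\leqslant L^2 .
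\]
For each $j$, the set $\Omega$ contains
\begin{itemize}
\item a heavy point, with weight $w_j$ and response $\beta(j/L-\theta)$;
\item a light point, with weight $\beta^2w_j/L$ and response $2\theta-1$.
\end{itemize}
All responses lie in $[-B,B]$, since $B=1/c$. The first move adds $1$ to all light points, which puts them at the upper truncation level. Then for $i=1,\dots,L^2$ in turn we make two moves:
\begin{itemize}
\item \emph{push $i$} adds $\beta/L$ to the heavy points and $1/2$ to the light points with $j\geqslant i$;
\item \emph{drop $i$} subtracts $2$ from light point $i$.
\end{itemize}
The heavy points are never truncated, because $\beta L\leqslant1$. At the light points the pushes are truncated entirely.

We now bound the cost. The first move and the drops only involve light points. These have total weight $\beta^2/L$ and residuals of size at most 2, so these moves cost at most $6\beta^2/L$ together.

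The inner product of push $i$ with a residual $r$ is $\beta^2S_i/L$, where
\[
S_i=\sum_{j\geqslant i}w_j\Big(\frac{r_j^{\text{heavy}}}{\beta}+\frac{r_j^{\text{light}}}{2}\Big).
\]
Consider the moment just before push $l+1$, where $i-1\leqslant l<L^2$. For $j\leqslant l$ the bracket is $-\theta+\theta=0$. For $j>l$ it is
\[
\Big(\frac{j-l}{L}-\theta\Big)+(\theta-1)=\frac{j-l}{L}-1 .
\]
Hence
\[
S_i=\frac1L\sum_{j=l+1}^{L^2}\tau^{j-1}-\tau^l=-\tau^{L^2}.
\]
During push $l+1$, the sum $S_i$ decreases monotonically by $\tau^l/L$. During the following drop it increases monotonically, back to $-\tau^{L^2}$, or to $0$ after the last drop. So $|S_i|\leqslant e^{-L}+\tau^{i-1}/L$ from the start of push $i$ onward. Summing over $i$ gives
\[
\text{cost}\leqslant\beta^2\big(Le^{-L}+7/L\big),
\]
and for large $L$ we can take $\Delta=8\beta^2/L$.

As $L\to\infty$, the first two moments of $j/L$ under the weights $w_j$ tend to 1 and 2. The final residual is $-\beta\theta$ at every heavy point, and the light points have total weight $o(\beta^2)$. Therefore
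\[
\frac{\|y\|_\mu^2}{\beta^2}\to2-2\theta+\theta^2,\qquad\frac{\|\rho\|_\mu^2}{\beta^2}\to\theta^2,\qquad\frac{m}{\beta^2}\to\theta(1-\theta)>0 .
\]
So Proposition \ref{prop:sim} applies for large $L$, and its bound tends to $\theta/(2-\theta)$. As $\theta$ increases to $(c+1)/(2c)$, this tends to $\gamma(c)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:forest}}

\begin{proof}
Take the model just constructed for $c=1$ and $\eta/2$. Let $p_0$ be its dimension, $N$ its number of splits, $T$ its last node and $r$ the residual there. Repeat every predictor $D$ times.

Lemma \ref{lem:pop} remains valid for the trees of the forest. Indeed, bootstrap frequencies are also within $\mathcal O_P(n^{-1/2})$ of the probabilities, and the penalties are still of order $\log n$. A tree therefore reaches and closes $T$ as before, provided that for each $k\leqslant N$ its $k$-th draw on this path contains a copy of $X^{(k)}$. This fails with probability at most $\pi:=N(1-1/p_0)^{q(Dp_0)}$.

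All predictions lie in $[-1,1]$. So at each support point $x\in T$, the residual of a single tree is within $2\pi+o(1)$ of $r(x)$ in mean absolute value. The same then holds for the forest, whose mean squared residual at $x$ is thus at least $r(x)^2-8\pi-o(1)$. Choose $D$ so large that $8\pi\leqslant(\eta/2)\Var f$.
\end{proof}

\section{Proof of the upper bound}

We work under the hypotheses of Theorem \ref{thm:upper}, apart from Condition 1, and put $\sigma^2=\maE\epsilon^2$. We may assume that $Y$ is not constant. The letter $C$ stands for constants that depend only on the distribution, $c$, $n_{\text{leaf}}$ and $n_{\text{fit}}$.

\subsection{What the selection rule controls}

\begin{lemma}\label{lem:greedy}
Let $k<K_n$, let $T\in\maT_k$ have $t$ cases, and let $\tilde r$ be $r_k$ minus its mean on $T$. Put $d(T)=\|h_{k+1}\|_t+\sqrt{\log(n)/t}$. If $g$ depends on one predictor, and is affine or the indicator of a half-line, then
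\[
|\langle\tilde r,g\rangle_t|\leqslant C\,d(T)\,\|g\|_t .
\]
\end{lemma}

\begin{proof}
For $t<n_{\text{fit}}$ this follows from Cauchy--Schwarz and \eqref{eq:sign}. Otherwise a selection is made in $T$ with the residuals $r_k$, either in round $k+1$ or when $T$ was closed. Comparing its BIC value with that of any candidate gives
\[
\RSS_{\text{sel}}-\RSS_{\text{cand}}\leqslant(1-t^{-6/t})\,\RSS_{\text{sel}}\leqslant C\log n .
\]
Also $\RSS_{\textsc{con}}-\RSS_{\text{sel}}\leqslant t\|h_{k+1}\|_t^2$. So the projection of $\tilde r$ on the model space of a candidate has norm at most $Cd(T)$. This proves the claim when $g$ lies in such a space.

If a half-line has fewer than $n_{\text{leaf}}$ cases on one side, then $|\langle\tilde r,g\rangle_t|\leqslant C/t$, since $\tilde r$ is bounded and centered. This suffices, as $\|g\|_t$ is zero or at least $t^{-1/2}$. So the claim holds for all half-lines.

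It remains to treat an affine $g$ whose predictor has at most four values in $T$. Its positive and negative parts are each a sum of at most four nonnegative multiples of indicators of half-lines. Each term has norm at most $\|g\|_t$, and the claim follows.
\end{proof}

\subsection{From training error to risk}

The depth does not bound the number of \textsc{lin} fits, and every truncation can add a kink. So the fitted function is not covered by the usual entropy bounds for trees with linear leaves. We use instead that a few affine functions determine it in a Lipschitz way.

\begin{lemma}\label{lem:ulln}
Let $g$ be $\hat f$, or $\hat f_k$ plus a uniformly bounded constant on each node of $\maT_k$, where $k$ and the constants may depend on the data. Then
\[
\|Y-g\|_n^2=\sigma^2+\|f-g\|^2+o_P(1)\qquad\text{and}\qquad\langle\epsilon,f-g\rangle_n=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $T$ be a node of the partition belonging to $g$, and let $Q_T$ be the smallest box containing its training cases. On $Q_T$ no predictor is moved during prediction, and the partial sums $H_l$ in \eqref{eq:decomp} are affine functions.

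Among these finitely many functions choose a basis $b_1,\dots,b_d$ of their span whose determinant has maximal absolute value. Then $d\leqslant p+1$, and by Cramer's rule every $H_l$ is a combination of the $b_i$ with coefficients in $[-1,1]$. (This is the barycentric spanner of \citealp{AK}.)

Next, $u_l$ is the median of $u_{l-1}$, $H_l-cB$ and $H_l+cB$. By induction it is a 1-Lipschitz function of $(H_1,\dots,H_l)$ in the maximum norm, a standard property of the play operator \citep{KP}. So on $Q_T$ the function $g$ is a $C$-Lipschitz function of $(b_1,\dots,b_d)$.

At a training case, $|b_i|\leqslant cB+\sum_l|z_l|$. The average of the right side is $cB+U$, which is at most $C$ by \eqref{eq:energy} because $c>1$. For a fixed integer $R$, the sets $Q_T'=\{x\in Q_T:\max_i|b_i(x)|\leqslant R\}$ therefore contain all but a fraction $C/R$ of the training cases.

Cut $[-R,R]^d$ into cubes of side $1/R$. This divides $\bigcup_TQ_T'$ into at most $C_R2^{K_n}$ disjoint polyhedra, each an intersection of at most $4p+2$ open or closed half-spaces. On each of them $g$ is within $C/R$ of a value from a fixed finite grid, on the original scale of $Y$. Let $\bar g$ take these values on the polyhedra, and a special symbol elsewhere.

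Half-spaces cut out at most $n^C$ subsets of $n$ points. So the functions of the form $\bar g$ have at most $\exp(C_R2^{K_n}\log n)=e^{o(n)}$ restrictions to $n$ points. By symmetrization and Hoeffding's inequality, the empirical mean of any fixed bounded function of $(X,Y,\bar g(X))$ is within $o_P(1)$ of its expectation, uniformly in $\bar g$. In particular the special symbol has probability at most $C/R+o_P(1)$. Since $Y$, $f$ and $g$ are bounded, both claims hold up to an error $C/R+o_P(1)$. Now let $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We shift $f$ along with the responses. The sample range of $Y$ converges to the smallest interval that carries its distribution, and $f(X)$ lies in that interval. As $c>1$, we may therefore assume that $|f(X_i)|\leqslant cB$ for all $i$.

\medskip\noindent\emph{Step 1: a round with a small gain.} We use the device from the convergence proof of \citet{jones}. Put $d_l=\|h_l\|_n$. Since $\sum_ld_l^2\leqslant B^2$, there is a $k$ with $1\leqslant k\leqslant K_n/2$ and $kd_{k+1}^2\leqslant C/\log K_n$. Let $\tilde r$ be $r_k$ centered on each node of $\maT_k$.

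On the sample, $f_j$ is a constant plus a combination of indicators of half-lines, whose absolute coefficients sum to at most the variation of $f_j$. On a node of $\maT_k$, each $h_l$ with $l\leqslant k$ is an affine function of one predictor. By Lemma \ref{lem:greedy} and Cauchy--Schwarz,
\begin{align}
\sum_{T\in\maT_k}\frac tn\,|\langle\tilde r,f-H_k\rangle_t|
&\leqslant C\Big(d_{k+1}+\sqrt{2^k\log(n)/n}\Big)\Big(1+\sum_{l\leqslant k}d_l\Big)\nonumber\\
&\leqslant C\sqrt k\,\Big(d_{k+1}+\sqrt{2^k\log(n)/n}\Big)=o(1),\label{eq:orth}
\end{align}
where we used $k2^k\leqslant2^{K_n}$.

\medskip\noindent\emph{Step 2: the truncated part.} For $T\in\maT_k$ let $U_T$ be the mean of $\sum_{l\leqslant k}|z_l|$ on $T$. We claim that under Condition 1,
\begin{equation}\label{eq:node}
\langle\tilde r,f-\hat f_k\rangle_t\leqslant(c+1)BU_T+|\langle\tilde r,f-H_k\rangle_t|+C\sqrt{\log(n)/t}\,.
\end{equation}
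If $U_T>2cB$, this follows from $\|\tilde r\|_t\leqslant(c+1)B$ and $|f-\hat f_k|\leqslant2cB$. So let $U_T\leqslant2cB$. By \eqref{eq:decomp} we have to bound $\langle\tilde r,u_k\rangle_t$. This is zero if no fit has been applied to the cases in $T$. Otherwise let $z$ be the amount truncated after the last such fit, and let $\zeta$ be the mean of $|z|$ on $T$. By \eqref{eq:sign},
\begin{equation}\label{eq:last}
\langle r_k,u_k\rangle_t\leqslant(c+1)B(U_T-\zeta)-(c-1)B\zeta=(c+1)BU_T-2cB\zeta .
\end{equation}

Before that truncation the residual was $r_k-z$. Its mean $m_T$ on $T$ is zero if the fit was \textsc{lin}, \textsc{pcon} or \textsc{plin}. If the fit was \textsc{blin}, it did at least as well in BIC as \textsc{plin} at the same split, so
\[
t\,m_T^2\leqslant\RSS_{\textsc{blin}}-\RSS_{\textsc{plin}}\leqslant C\log n .
\]
In all cases the mean of $r_k$ on $T$ is at most $\zeta+C\sqrt{\log(n)/t}$ in absolute value. The mean of $u_k$ is at most $U_T\leqslant2cB$ in absolute value. Centering $r_k$ therefore adds at most $2cB\zeta+C\sqrt{\log(n)/t}$ to \eqref{eq:last}. This proves \eqref{eq:node}.

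Without Condition 1 we simply use $|\tilde r|\leqslant2(c+1)B$, which gives \eqref{eq:node} with its first term doubled.

\medskip\noindent\emph{Step 3: conclusion.} Sum \eqref{eq:node} with the weights $t/n$ and use \eqref{eq:orth}. This gives
\[
\|\tilde r\|_n^2=\langle\tilde r,r_k\rangle_n=\langle\tilde r,\epsilon\rangle_n+\langle\tilde r,f-\hat f_k\rangle_n\leqslant\langle\tilde r,\epsilon\rangle_n+(c+1)BU+o(1).
\]
We have $\tilde r=\epsilon+f-g$ for a function $g$ as in Lemma \ref{lem:ulln}, so $\langle\tilde r,\epsilon\rangle_n=\sigma^2+o_P(1)$.

Every node of $\maT_k$ with at least $n_{\text{fit}}$ cases still receives a fit with an intercept, and neither fits nor truncations increase the training error. Hence
\[
\|Y-\hat f\|_n^2\leqslant\|\tilde r\|_n^2+C2^k/n\leqslant\sigma^2+(c+1)BU+o_P(1).
\]
On the other hand, \eqref{eq:energy} gives
\[
\|Y-\hat f\|_n^2\leqslant\sigma^2+\Var f-2(c-1)BU+o_P(1).
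\]
Lemma \ref{lem:ulln} turns these two inequalities into \eqref{eq:upper}. The minimum in \eqref{eq:upper} is largest when $BU=\Var f/(3c-1)$, where it equals $\gamma(c)\Var f$. With the first term doubled, its largest value is $(c+1)\Var f/(2c)$. Since $\|f-\hat f\|$ is bounded, we can take expectations.
\end{proof}

\end{document}
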